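# Superlinear convergence of a multiobjective BFGS method under curvature conditions on the critical subspace

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the multiobjective BFGS method with Wolfe line searches of Prudente and Souza, whose superlinear convergence is known when every objective is strongly convex near the solution. Leaving the algorithm unchanged, we show that curvature is needed only on the *critical subspace*, the common null space of the active gradients. A sequence converging to a Pareto critical point does so Q-superlinearly if the Hessians are Hölder continuous there, each objective either has a positive definite Hessian on this subspace or is locally convex with zero curvature on it, and no multiplier is supported only by objectives of the second kind. This covers linear objectives, as well as Pareto points that do not locally minimize any weighted sum. The error is at most $(C/k)^{k/2}$, and the order $k\ln k$ of its logarithm cannot be improved. Arbitrarily small negative curvature on the critical subspace can make the rate linear. For convex problems, one strongly convex objective suffices for all limit points to be weak Pareto optimal.

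**Keywords:** multiobjective optimization, Pareto optimality, BFGS method, Wolfe line search, superlinear convergence, second-order conditions

**AMS subject classifications:** 49M15, 65K05, 90C29, 90C30, 90C53

## 1 Introduction

A multiobjective optimization problem asks for *Pareto optimal* points, at which no objective can be lowered without raising another. Some of them can be found by minimizing weighted sums of the objectives, but this approach misses the nonconvex parts of the Pareto frontier [4]. Descent methods, such as the steepest descent [9] and Newton [8] methods, work directly with the vector of objectives.

For a single objective, the convergence theory of the BFGS method rests on the work of Dennis and Moré [6], Powell [16], and Byrd and Nocedal [2]. Explicit superlinear rates [13, 20] and complexity bounds without strong convexity [7] are more recent.

Multiobjective versions appear in [15, 19]. Prudente and Souza [17] combined the vector Wolfe conditions of [14] with an update that keeps one positive definite matrix per objective, even on nonconvex problems. They proved global and R-linear convergence when all objectives are strongly convex. Their main result [17, Theorem 5.6] is Q-superlinear convergence to a limit at which all Hessians are positive definite and Lipschitz continuous. Later variants converge globally on nonconvex problems [18, 22], but the superlinear theorem in [18] again requires every Hessian to be positive definite. For a method with one common matrix, Chen and Yang [3, Theorem 3.1] need only a weighted sum of the Hessians to be positive definite on $\mathbb R^n$. They take unit step sizes and the Dennis–Moré condition as hypotheses.

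The local theory of [17, 18] has three limitations: (i) it applies only at local minimizers of weighted sums; (ii) it excludes linear objectives; (iii) the part of the update in [17] designed for nonpositive curvature plays no role in it.

We address these limitations for the algorithm of [17], without modifying it. Let $x^*$ be a Pareto critical limit of the iterates, and let $T$ be the common null space of the gradients of the objectives that can carry a positive multiplier at $x^*$. Our main result, Theorem 5.4, gives unit step sizes and Q-superlinear convergence under the following conditions:

- the Hessians are Hölder continuous at $x^*$;
- each objective either has a positive definite Hessian on $T$, or is convex near $x^*$ with zero curvature on $T$;
- every multiplier gives positive weight to an objective of the first kind.

No constraint qualification, strict complementarity, or bound on the matrices is assumed. The theorem contains [17, Theorem 5.6] and adds the estimate $\|x^k-x^*\|\le (C/k)^{k/2}$, with $C$ depending on the run. Corollary 5.5 and Theorem 5.6 give convex and nonconvex settings in which convergence is proved rather than assumed. We also extend the global and R-linear convergence theorems of [17].

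The sign condition is sharp: an arbitrarily small negative curvature on $T$ can reduce the rate to linear. For locally convex objectives whose Hessians on $T$ are singular but nonzero, we prove only R-linear convergence.

The key observation is that, near $x^*$, a direction that decreases all objectives is almost parallel to $T$. Tangential convergence is a known route to superlinear rates in sequential quadratic programming, where it is a hypothesis; see Boggs and Tolle [1]. Here it is automatic. Adding a penalty on the normal space to a Hessian is also classical [5, 21]. We use the trace and determinant technique of [2] and follow [17] in the treatment of the unit step size. Separate updates for convex functions with singular Hessians were studied for partially separable problems in [10, 11].

Section 2 introduces the critical subspace, and section 3 recalls the algorithm and derives estimates for its matrices. Global and linear convergence are treated in section 4, and superlinear convergence in section 5. Section 6 contains examples and the sharpness results, and section 7 concludes.

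## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. Vector inequalities are componentwise, and $A\preceq B$ means that $B-A$ is positive semidefinite. The unit simplex of $\mathbb R^m$ is $\Delta$, and $F_\lambda:=\sum_j\lambda_jF_j$ for $\lambda\in\Delta$. The letters $c$ and $C$ denote positive constants, independent of $k$, that may change from line to line.

Throughout, $F:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable, and the problem is

$$\min_{x\in\mathbb R^n}F(x).\tag{1}$$

A point $x^*$ is *Pareto optimal* if $F(x)\le F(x^*)$ implies $F(x)=F(x^*)$. It is *weak Pareto optimal* if no $x$ satisfies $F(x)<F(x^*)$. The local notions restrict $x$ to a neighborhood of $x^*$. Set

$$\mathcal D(x,d):=\max_j\nabla F_j(x)^Td .$$

The point $x^*$ is *Pareto critical* if $\mathcal D(x^*,d)\ge0$ for all $d$. Weak Pareto optimal points are critical. By Gordan's theorem, $x^*$ is critical if and only if its set of *multipliers*

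$$\Lambda:=\{\lambda\in\Delta\mid\nabla F_\lambda(x^*)=0\}$$

is nonempty.

Fix a critical point $x^*$. Write $g_j:=\nabla F_j(x^*)$ and $A_j:=\nabla^2F_j(x^*)$, and let $U_\delta$ be the closed ball of radius $\delta$ about $x^*$. An objective $j$ is *active* if $\lambda_j>0$ for some $\lambda\in\Lambda$. Let $J$ be the set of active objectives. Averaging multipliers, we obtain $\bar\lambda\in\Lambda$ with $\bar\lambda_j>0$ for all $j\in J$. The *critical subspace* is

$$T:=\{v\in\mathbb R^n\mid g_j^Tv=0\ \text{ for all } j\in J\}.\tag{2}$$

Let $P$ be the orthogonal projector onto $T$, and let $Q:=I-P$. Finally, define

$$\mathcal P:=\{j\mid v^TA_jv>0\ \text{ for all } v\in T\setminus\{0\}\},\qquad \mu(\lambda):=\sum_{j\in\mathcal P}\lambda_j .$$

The next lemma shows that common descent near $x^*$ is almost tangential.

**Lemma 2.1.** *There are constants $\kappa,a,\eta>0$ with the following properties.*

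*(i) Let $\delta\in[0,1]$. Then $\|Qv\|\le\kappa\delta\|v\|$ in each of these cases:*

- *(a) there is $x\in U_\delta$ with $\nabla F_j(x)^Tv\le0$ for all $j\in J$;*
- *(b) $v=x'-x$, where $x,x'\in U_\delta$ and $F(x')\le F(x)$.*

*(ii) Let $x\in U_\eta$ and $\|Qv\|\le\eta\|v\|$. Then $v^T\nabla^2F_j(x)v\ge a\|v\|^2$ if $j\in\mathcal P$, and $v^T\nabla^2F_j(x)v\le -a\|v\|^2$ if $A_j$ is negative definite on $T$.*

**Proof.** Let $b$ bound the norms of the Hessians on $U_1$. In both cases of (i), each $j\in J$ admits $\xi_j\in U_\delta$ with $\nabla F_j(\xi_j)^Tv\le0$; in case (b), this is the mean value theorem. Hence $g_j^Tv\le b\delta\|v\|$ for $j\in J$. For $i\in J$, we also have

$$\bar\lambda_ig_i^Tv=-\sum_{j\in J\setminus\{i\}}\bar\lambda_jg_j^Tv\ge-b\delta\|v\| .$$

Thus $|g_i^Tv|\le b\delta\|v\|/\bar\lambda_i$. The function $v\mapsto\max_{i\in J}|g_i^Tv|$ is a norm on $T^\perp$ and has the same value at $v$ and $Qv$. This proves (i). Item (ii) follows from the continuity of the Hessians and the compactness of the unit sphere. $\square$

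## 3 Algorithm

We recall the method of [17], writing its update in the inverse form [17, (17)].

---

**Algorithm 1 (Prudente and Souza).** Choose $0<c_1<1/2$, $c_1<c_2<1$, $x^0\in\mathbb R^n$, and symmetric positive definite matrices $B_1^0,\dots,B_m^0$. For $k=0,1,\dots$, do the following.

**Step 1.** Let $d^k$ and $\theta_k$ be the solution and the optimal value of

$$\min_{d\in\mathbb R^n}\ \max_j\ \Big\{\nabla F_j(x^k)^Td+\tfrac12d^TB_j^kd\Big\}.\tag{3}$$

**Step 2.** Stop if $\theta_k=0$.

**Step 3.** Find $\alpha_k>0$, taking $\alpha_k=1$ whenever possible, such that

$$F_j(x^k+\alpha_kd^k)\le F_j(x^k)+c_1\alpha_k\mathcal D(x^k,d^k)\quad\text{for all } j,\tag{4}$$

$$\mathcal D(x^k+\alpha_kd^k,d^k)\ge c_2\mathcal D(x^k,d^k).\tag{5}$$

Set $s_k:=\alpha_kd^k$ and $x^{k+1}:=x^k+s_k$.

**Step 4.** For each $j$, set

$$y_j^k:=\nabla F_j(x^{k+1})-\nabla F_j(x^k),\qquad r_j^k:=\mathcal D(x^{k+1},s_k)-\nabla F_j(x^k)^Ts_k .$$

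Let $\rho_j^k:=1/s_k^Ty_j^k$ if $s_k^Ty_j^k>0$, and $\rho_j^k:=1/r_j^k$ otherwise. Update $H_j^k:=(B_j^k)^{-1}$ by

$$H_j^{k+1}:=\big(I-\rho_j^ks_k(y_j^k)^T\big)H_j^k\big(I-\rho_j^ky_j^ks_k^T\big)+\rho_j^ks_ks_k^T.\tag{6}$$

---

The algorithm stops exactly when $x^k$ is critical. It is well defined, with positive definite matrices, if $F$ is bounded below on $\mathcal L:=\{x\mid F(x)\le F(x^0)\}$ [17, Theorem 3.1]. From now on, $\{x^k\}$ denotes an infinite sequence generated by Algorithm 1. Each $\{F_j(x^k)\}$ is then strictly decreasing.

The optimality conditions of (3) provide $\lambda^k\in\Delta$ such that, with $\bar B^k:=\sum_j\lambda_j^kB_j^k$,

$$w^k:=\nabla F_{\lambda^k}(x^k)=-\bar B^kd^k,\qquad \theta_k=-\tfrac12(d^k)^T\bar B^kd^k=\tfrac12(w^k)^Td^k;\tag{7}$$

see [17, (7)–(9)]. Consequently, for all $j$,

$$\nabla F_j(x^k)^Td^k+\tfrac12(d^k)^TB_j^kd^k\le\theta_k<0,\qquad 2\theta_k\le\mathcal D(x^k,d^k)\le\theta_k.\tag{8}$$

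By (5) and (8),

$$r_j^k\ge\mathcal D(x^{k+1},s_k)-\mathcal D(x^k,s_k)\ge(1-c_2)\alpha_k|\theta_k|>0.\tag{9}$$

We need three consequences of (6), in which we drop the indices and write $B_+$ for $B_j^{k+1}$:

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}\qquad\text{if } s^Ty>0,\tag{10}$$

$$B_+=B-\frac{Bss^TB}{r+s^TBs}\qquad\text{if } y=0,\tag{11}$$

$$B_+\preceq W^TBW,\quad W:=I+\frac{sy^T}{r-s^Ty},\qquad\text{if } s^Ty\le0.\tag{12}$$

Formula (10) is the classical BFGS update, and (11) is the Sherman–Morrison formula. For (12), note that $W^{-1}=I-sy^T/r$, so (6) gives $H_+\succeq W^{-1}HW^{-T}$.

As in [2], let $\psi(B):=\operatorname{tr}B-\ln\det B$, which is positive on positive definite matrices. Under (10) we have $\det B_+=(s^Ty/s^TBs)\det B$. Hence

$$\psi(B_+)-\psi(B)=\frac{\|y\|^2}{s^Ty}-\ln\frac{s^Ty}{\|s\|^2}-\bar q+\ln q,\qquad q:=\frac{s^TBs}{\|s\|^2}\le\bar q:=\frac{\|Bs\|^2}{s^TBs}.\tag{13}$$

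The following property of a run will be verified in each of our settings.

**Condition 3.1.** There are an index $k_0$, constants $a,b>0$, and a nonempty set $\mathcal I\subseteq\{1,\dots,m\}$ such that, for all $k\ge k_0$:

- (i) $\|\nabla^2F_j\|\le b$ on the segment $[x^k,x^{k+1}]$, for all $j$;
- (ii) $\|y_j^k\|^2\le b\,s_k^Ty_j^k$ for all $j$;
- (iii) $s_k^Ty_j^k\ge a\|s_k\|^2$ for $j\in\mathcal I$.

Item (ii) holds if $F_j$ has a positive semidefinite Hessian along the segment. Indeed, $y_j^k=Gs_k$, where the average Hessian $G$ satisfies $0\preceq G\preceq bI$. For $j\in\mathcal I$, item (ii) follows from (i) and (iii) after enlarging $b$.

**Lemma 3.1.** *Suppose that Condition 3.1 holds, and set $b':=b+2b/(1-c_2)$. For $k\ge k_0$,*

$$(1-c_2)|\theta_k|\le b\alpha_k\|d^k\|^2\qquad\text{and}\qquad\sum_j\lambda_j^kr_j^k\le b'\|s_k\|^2.\tag{14}$$

**Proof.** We have $\mathcal D(x^{k+1},s_k)-\mathcal D(x^k,s_k)\le\max_js_k^Ty_j^k\le b\|s_k\|^2$. Together with (9), this gives the first inequality. It also gives $\mathcal D(x^{k+1},s_k)\le b\|s_k\|^2$. By (7),

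$$\sum_j\lambda_j^kr_j^k=\mathcal D(x^{k+1},s_k)+2\alpha_k|\theta_k|,$$

and the second inequality follows from the first. $\square$

We next adapt [2, Theorem 2.1]. No lower bound on the curvature is available for $j\notin\mathcal I$, and the weighted estimate in (14) is what controls the update (11).

**Lemma 3.2.** *Suppose that Condition 3.1 holds. Then $\|B_j^k\|=O(k)$ for all $j$. Moreover, there are $M>0$ and a set $\mathcal G$, containing at least half of $\{k_0,\dots,k\}$ for every $k\ge k_0$, such that*

$$(d^k)^TB_j^kd^k\ge\frac{\|d^k\|^2}{M}\ \ (j\in\mathcal I)\qquad\text{and}\qquad\|w^k\|\le M\|d^k\|\qquad\text{for all }k\in\mathcal G.\tag{15}$$

**Proof.** By Condition 3.1(ii), either $s^Ty>0$ or $y=0$. In both cases, (10) and (11) give

$$B_+\preceq B-\frac{Bss^TB}{r+s^TBs}+Y,\tag{16}$$

where $Y:=yy^T/s^Ty$ in the first case and $Y:=0$ in the second. Put

$$\tau_j^k:=\frac{\|B_j^ks_k\|^2}{r_j^k+s_k^TB_j^ks_k},\qquad q_j^k:=\frac{s_k^TB_j^ks_k}{\|s_k\|^2}.$$

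Taking traces in (16) yields $\operatorname{tr}B_j^{k+1}\le\operatorname{tr}B_j^k-\tau_j^k+b$. In particular, $\|B_j^k\|=O(k)$. For $j\in\mathcal I$, (13) yields

$$\psi(B_j^{k+1})\le\psi(B_j^k)+b-\ln a-(q_j^k-\ln q_j^k).$$

Summing these inequalities, we find $M_0>0$ such that

$$\sum_{\ell=k_0}^k\Big[\sum_{j=1}^m\tau_j^\ell+\sum_{j\in\mathcal I}(q_j^\ell-\ln q_j^\ell)\Big]\le\frac{M_0}2(k-k_0+1)\qquad\text{for all }k\ge k_0 .$$

Every term is nonnegative. Hence the set $\mathcal G$ of indices $\ell\ge k_0$ at which the bracket is at most $M_0$ has the required size.

Let $k\in\mathcal G$. Then $q_j^k\ge\exp(-M_0)$ for $j\in\mathcal I$. Using convexity of $\|\cdot\|^2$, (7), and (14), we obtain

$$\alpha_k^2\|w^k\|^2\le\sum_j\lambda_j^k\|B_j^ks_k\|^2\le M_0\sum_j\lambda_j^k\big(r_j^k+s_k^TB_j^ks_k\big)\le M_0\alpha_k^2\big(b'\|d^k\|^2+\|w^k\|\|d^k\|\big).$$

Therefore $\|w^k\|\le(M_0+\sqrt{M_0b'})\|d^k\|$, and (15) follows. $\square$

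## 4 Global Convergence

We first show that positive curvature of a single objective drives the iterates toward criticality.

**Proposition 4.1.** *Suppose that Condition 3.1 holds and that $\{x^k\}$ is bounded. Then $\{x^k\}$ has a Pareto critical limit point.*

**Proof.** Fix $i\in\mathcal I$ and let $k\in\mathcal G$. If $\alpha_k\ge1/(2bM)$, then (4) and (8) give

$$F_i(x^k)-F_i(x^{k+1})\ge \frac{c_1}{2bM}|\theta_k| .$$

Otherwise, we use $\nabla F_i(x^k)^Td^k\le-\|d^k\|^2/(2M)$, which follows from (8) and (15). Taylor's theorem and (14) give

$$F_i(x^k)-F_i(x^{k+1})\ge\alpha_k\|d^k\|^2\Big(\frac1{2M}-\frac{b\alpha_k}2\Big)\ge\frac{\alpha_k\|d^k\|^2}{4M}\ge\frac{1-c_2}{4bM}|\theta_k| .$$

Hence $\sum_{k\in\mathcal G}|\theta_k|<\infty$.

By (7) and Lemma 3.2, $\|w^k\|^2\le2\|\bar B^k\||\theta_k|\le C(k+1)|\theta_k|$. The size of $\mathcal G$ implies $\sum_{k\in\mathcal G}1/(k+1)=\infty$, so $\liminf\|w^k\|=0$. Along a subsequence we therefore have $w^k\to0$, $x^k\to\bar x$, and $\lambda^k\to\lambda\in\Delta$. Thus $\nabla F_\lambda(\bar x)=0$. $\square$

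The next assumption reduces to [17, Assumption 4.1] when $\mathcal S$ contains all the objectives.

**Assumption 4.1.** The set $\mathcal L$ is convex, and all the Hessians are positive semidefinite on $\mathcal L$. There are $a>0$ and a nonempty set $\mathcal S$ such that $\nabla^2F_j\succeq aI$ on $\mathcal L$ for $j\in\mathcal S$.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds. Then $\{x^k\}$ is bounded and all its limit points are weak Pareto optimal. If a limit point $x^*$ has a multiplier with $\lambda_j>0$ for some $j\in\mathcal S$, then $x^*$ is Pareto optimal and $x^k\to x^*$.*

**Proof.** Strong convexity of one objective makes $\mathcal L$ compact, so Condition 3.1 holds with $\mathcal I=\mathcal S$. Proposition 4.1 provides a limit point $\bar x$ and $\lambda\in\Delta$ with $\nabla F_\lambda(\bar x)=0$. By convexity, $\bar x$ minimizes $F_\lambda$ on $\mathcal L$, so no $x$ satisfies $F(x)<F(\bar x)$. Since $\{F(x^k)\}$ is decreasing, $F$ takes the same value at all limit points. This proves the first claim.

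If a multiplier $\lambda$ at $x^*$ gives positive weight to $\mathcal S$, then $x^*$ is the unique minimizer of $F_\lambda$ on $\mathcal L$. Hence $F(x)\le F(x^*)$ forces $x=x^*$, which gives both remaining claims. $\square$

We turn to the linear rate, under an assumption that also admits nonconvex objectives. The notation of section 2 refers to the limit $x^*$, and $e_k:=\|x^k-x^*\|>0$.

**Assumption 4.2.** (i) The sequence $\{x^k\}$ converges to a Pareto critical point $x^*$. (ii) Every $F_j$ with $j\notin\mathcal P$ is convex in a neighborhood of $x^*$. (iii) We have $\mu(\lambda)>0$ for all $\lambda\in\Lambda$.

Under item (i) alone, $F(x^*)\le F(x^k)$ and $\mathcal D(x^k,d^k)<0$. Lemma 2.1(i) then gives, for large $k$,

$$\|Qd^k\|\le\kappa e_k\|d^k\|,\qquad\|Q(x^k-x^*)\|\le\kappa e_k^2.\tag{17}$$

In particular, an infinite sequence cannot converge to a critical point with $T=\{0\}$.

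**Lemma 4.3.** *Suppose that Assumption 4.2 holds, and let $\Phi:=F_{\bar\lambda}$. Then Condition 3.1 holds with $\mathcal I=\mathcal P$. Moreover, there are $c,C,\delta_0,\mu_0>0$ such that, for all large $k$:*

- *(i) $ce_k^2\le\Phi(x^k)-\Phi(x^*)\le Ce_k^2$;*
- *(ii) if $\lambda\in\Delta$ and $\|\nabla F_\lambda(x^k)\|\le\delta_0$, then $\mu(\lambda)\ge\mu_0$ and $e_k\le C\|P\nabla F_\lambda(x^k)\|$;*
- *(iii) if $(d^k)^TB_j^kd^k\ge\|d^k\|^2/M$ for all $j\in\mathcal P$ and some $M>0$, then $\|d^k\|\le CMe_k$.*

**Proof.** Let $v$ be $s_k$ or $x^k-x^*$. By (17), Lemma 2.1(ii), and Assumption 4.2(ii),

$$v^T\nabla^2F_\lambda(x)v\ge a\mu(\lambda)\|v\|^2\tag{18}$$

for all large $k$, all $\lambda\in\Delta$, and all $x$ near $x^*$. In particular, $s_k^Ty_j^k\ge a\|s_k\|^2$ for $j\in\mathcal P$. The other objectives are locally convex, so Condition 3.1 holds.

Item (i) follows from Taylor's theorem and (18), since $\nabla\Phi(x^*)=0$ and $\mu(\bar\lambda)>0$.

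Consider (ii). By Assumption 4.2(iii) and compactness of $\Delta$, there are $\delta_0,\mu_0>0$ such that $\|\nabla F_\lambda(x)\|>\delta_0$ whenever $\mu(\lambda)<\mu_0$ and $x$ is near $x^*$. We may decrease $\delta_0$ so that $\kappa\delta_0\le a\mu_0/4$. Suppose that $\|\nabla F_\lambda(x^k)\|\le\delta_0$. Then $\mu(\lambda)\ge\mu_0$, and (18) gives

$$0\ge F_\lambda(x^*)-F_\lambda(x^k)\ge-\nabla F_\lambda(x^k)^T(x^k-x^*)+\tfrac12a\mu_0e_k^2 .$$

Splitting $x^k-x^*$ by means of $P$ and $Q$ and using (17), we obtain

$$\tfrac12a\mu_0e_k^2\le\|P\nabla F_\lambda(x^k)\|e_k+\kappa\delta_0e_k^2 .$$

This proves (ii).

For (iii), take $i\in J\cap\mathcal P$, which exists because $\mu(\bar\lambda)>0$. Since $g_i^Td^k=g_i^TQd^k$, (8) and (17) yield

$$\frac{\|d^k\|^2}{2M}\le-\nabla F_i(x^k)^Td^k\le|g_i^TQd^k|+Ce_k\|d^k\|\le Ce_k\|d^k\| .\qquad\square$$

**Theorem 4.4.** *Suppose that Assumption 4.2 holds. Then $\{x^k\}$ converges R-linearly to $x^*$.*

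**Proof.** Let $k\in\mathcal G$ be large. By (15) and Lemma 4.3(iii), $\|w^k\|\le M\|d^k\|\le Ce_k\le\delta_0$. Hence Lemma 4.3(ii) applies to $\lambda^k$. With (7) and (15), it gives

$$e_k\le C\|d^k\|\qquad\text{and}\qquad|\theta_k|\ge\frac{\mu_0}{2M}\|d^k\|^2 .$$

By (14), $\alpha_k\ge c$. Therefore (4), (8), and Lemma 4.3(i) imply

$$\Phi(x^k)-\Phi(x^{k+1})\ge c_1\alpha_k|\theta_k|\ge ce_k^2\ge c\big(\Phi(x^k)-\Phi(x^*)\big).$$

Thus the decreasing sequence $\Phi(x^k)-\Phi(x^*)$ contracts by a fixed factor in at least $k/2-O(1)$ of the first $k$ iterations. Lemma 4.3(i) transfers this rate to $e_k$. $\square$

## 5 Superlinear Local Convergence

Our main result uses the following assumption.

**Assumption 5.1.** (i) Assumption 4.2 holds. (ii) For $j\notin\mathcal P$, we have $v^TA_jv=0$ for all $v\in T$. (iii) There are $L>0$ and $\nu\in\,]0,1]$ such that, for all $j$ and all $x$ near $x^*$,

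$$\|\nabla^2F_j(x)-A_j\|\le L\|x-x^*\|^\nu.\tag{19}$$

In [17, Assumption 5.1], $\nu=1$ and every $A_j$ is positive definite on $\mathbb R^n$. In that case $\mathcal P=\{1,\dots,m\}$, so Assumption 5.1 holds.

Set $h_k:=\max\{e_k,e_{k+1}\}^\nu$. If the convergence is R-linear, then $\sum_kh_k<\infty$ and $ke_k\to0$.

We begin with the objectives in $\mathcal P$. They satisfy the Dennis–Moré condition even though $A_j$ may be indefinite.

**Lemma 5.1.** *Suppose that $\{x^k\}$ converges R-linearly to a Pareto critical point $x^*$ and that (19) holds. For $j\in\mathcal P$, the sequence $\{B_j^k\}$ is bounded and*

$$\sum_k\frac{\|(B_j^k-A_j)d^k\|^2}{\|d^k\|^2}<\infty .$$

**Proof.** Since $A_j$ is positive definite on $T$, the matrix $\tilde A:=A_j+\gamma Q$ is positive definite for large $\gamma$ [5]. By (17) and (19),

$$y_j^k-\tilde As_k=(y_j^k-A_js_k)-\gamma Qs_k=O(h_k\|s_k\|).$$

We now argue as in [2, Theorem 3.2], with $\tilde A$ in place of the Hessian. Put

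$$\tilde s_k:=\tilde A^{1/2}s_k,\qquad\tilde y_k:=\tilde A^{-1/2}y_j^k,\qquad\tilde B_k:=\tilde A^{-1/2}B_j^k\tilde A^{-1/2}.$$

Then $\tilde y_k=\tilde s_k+O(h_k\|\tilde s_k\|)$, and these quantities obey (10) for large $k$. Let $q_k\le\bar q_k$ be the corresponding quotients in (13). We obtain

$$\psi(\tilde B_{k+1})-\psi(\tilde B_k)=O(h_k)-(\bar q_k-q_k)-(q_k-1-\ln q_k).$$

Both expressions in parentheses are nonnegative. Hence they are summable, and $\{\psi(\tilde B_k)\}$ is bounded. It follows that $\{B_j^k\}$ is bounded, $q_k\to1$, and $\sum_k(q_k-1)^2<\infty$. Consequently,

$$\frac{\|(\tilde B_k-I)\tilde s_k\|^2}{\|\tilde s_k\|^2}=q_k(\bar q_k-q_k)+(q_k-1)^2$$

is summable. This proves the claim with $\tilde A$ in place of $A_j$. Finally, $(\tilde A-A_j)d^k=\gamma Qd^k=O(e_k\|d^k\|)$. $\square$

For the remaining objectives, we control only the tangential component, weighted by the multiplier. This will be enough. Write $\bar A^k:=\sum_j\lambda_j^kA_j$.

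**Lemma 5.2.** *Suppose that Assumption 5.1 holds. Then*

$$\omega_k:=\frac{\|P(\bar B^k-\bar A^k)d^k\|}{\|d^k\|}\qquad\text{satisfies}\qquad\sum_k\omega_k^2<\infty.\tag{20}$$

**Proof.** The convergence is R-linear by Theorem 4.4, so Lemma 5.1 handles the terms with $j\in\mathcal P$. Let $j\notin\mathcal P$. Since $A_j\succeq0$ and its quadratic form vanishes on $T$, we have $A_jP=PA_j=0$.

For large $k$, write $y_j^k=Gs_k$, where $G\succeq0$ is the average Hessian on $[x^k,x^{k+1}]$. By (19), $\|PGP\|\le Lh_k$. Hence

$$\|Py_j^k\|^2\le\|PG^{1/2}\|^2\|G^{1/2}s_k\|^2\le Lh_k\,s_k^Ty_j^k .$$

Multiplying (16) by $P$ on both sides and taking traces gives

$$\operatorname{tr}(PB_j^{k+1}P)\le\operatorname{tr}(PB_j^kP)-\hat\tau_k+Lh_k,\qquad\hat\tau_k:=\frac{\|PB_j^ks_k\|^2}{r_j^k+s_k^TB_j^ks_k}.$$

Thus $\{PB_j^kP\}$ is bounded and $\sum_k\hat\tau_k<\infty$. By (17) and $\|B_j^k\|=O(k)$,

$$s_k^TB_j^ks_k\le2(Ps_k)^TB_j^k(Ps_k)+2(Qs_k)^TB_j^k(Qs_k)\le C(1+ke_k^2)\|s_k\|^2\le C\|s_k\|^2 .$$

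Also, $\lambda_j^kr_j^k\le b'\|s_k\|^2$ by (14). Therefore

$$\|\lambda_j^kP(B_j^k-A_j)s_k\|^2\le\lambda_j^k\hat\tau_k\big(r_j^k+s_k^TB_j^ks_k\big)\le C\hat\tau_k\|s_k\|^2 .$$

Summing over the objectives gives (20). $\square$

We can now show that the line search eventually accepts its first trial.

**Theorem 5.3.** *Suppose that Assumption 5.1 holds. Then $\alpha_k=1$ for all large $k$.*

**Proof.** By Lemma 5.1, (17), and Lemma 2.1(ii), we have $(d^k)^TB_j^kd^k\ge a\|d^k\|^2/2$ for $j\in\mathcal P$ and all large $k$. Lemma 4.3(iii) gives $\|d^k\|\le Ce_k$, and so $\|w^k\|\le Cke_k\to0$. By Lemma 4.3(ii), $\mu(\lambda^k)\ge\mu_0$. In summary,

$$\|d^k\|\le Ce_k,\qquad|\theta_k|\ge c\|d^k\|^2.\tag{21}$$

For every $j$, we have $(d^k)^T(A_j-B_j^k)d^k\le o(\|d^k\|^2)$. For $j\in\mathcal P$, this is Lemma 5.1. For $j\notin\mathcal P$, it follows from $B_j^k\succ0$, $A_jP=0$, and (17). Taylor's theorem, (8), and (21) now give, for large $k$,

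$$F_j(x^k+d^k)-F_j(x^k)\le\theta_k+o(\|d^k\|^2)\le2c_1\theta_k\le c_1\mathcal D(x^k,d^k),$$

where we used $2c_1<1$. So the unit step satisfies (4).

Next, let $p^k:=\nabla F_{\lambda^k}(x^k+d^k)$. By (7), (19), and (21),

$$p^k=(\bar A^k-\bar B^k)d^k+O(e_k^\nu\|d^k\|).$$

Therefore

$$\|Pp^k\|\le(\omega_k+Ce_k^\nu)\|d^k\|,\qquad\|p^k\|\le Ck\|d^k\|.\tag{22}$$

With (17), this implies

$$|(p^k)^Td^k|\le(\omega_k+Ce_k^\nu+Cke_k)\|d^k\|^2=o(\|d^k\|^2).$$

Hence, by (21) and (8), for large $k$,

$$\mathcal D(x^k+d^k,d^k)\ge(p^k)^Td^k\ge c_2\theta_k\ge c_2\mathcal D(x^k,d^k),$$

which is (5). $\square$

The main result follows.

**Theorem 5.4.** *Suppose that Assumption 5.1 holds. Then $\{x^k\}$ converges to $x^*$ Q-superlinearly. More precisely,*

$$S:=\sum_{k\ge0}\frac{\|x^{k+1}-x^*\|^2}{\|x^k-x^*\|^2}<\infty\qquad\text{and}\qquad\|x^k-x^*\|\le\Big(\frac Sk\Big)^{k/2}\|x^0-x^*\|\quad(k\ge1).\tag{23}$$

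**Proof.** For large $k$, Theorem 5.3 gives $p^k=\nabla F_{\lambda^k}(x^{k+1})$. By (21) and (22), $\|p^k\|\le Cke_k\to0$. We may thus apply Lemma 4.3(ii) at $x^{k+1}$ with $\lambda=\lambda^k$, obtaining

$$e_{k+1}\le C\|Pp^k\|\le C(\omega_k+e_k^\nu)e_k .$$

Lemma 5.2 and Theorem 4.4 show that $S<\infty$. In particular, $e_{k+1}/e_k\to0$. As in the scalar rate estimates [20], the arithmetic–geometric mean inequality gives

$$\frac{e_k^2}{e_0^2}=\prod_{\ell<k}\frac{e_{\ell+1}^2}{e_\ell^2}\le\Big(\frac Sk\Big)^k.\qquad\square$$

The last two results of this section do not assume that the iterates converge. The first concerns convex problems and arbitrary starting points.

**Corollary 5.5.** *Suppose that Assumption 4.1 holds and that $0\notin\operatorname{conv}\{\nabla F_j(x)\mid j\notin\mathcal S\}$ for all $x\in\mathcal L$. Then $\{x^k\}$ converges R-linearly to a Pareto optimal point $x^*$. If, in addition, the objectives outside $\mathcal S$ are affine and those in $\mathcal S$ have locally Hölder continuous Hessians, then (23) holds.*

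**Proof.** Every multiplier at a point of $\mathcal L$ gives positive weight to $\mathcal S$. By Theorem 4.2, the sequence converges to a Pareto optimal point $x^*$. This point is interior to $\mathcal L$, since $F(x^*)<F(x^0)$. As $\mathcal S\subseteq\mathcal P$, Assumption 4.2 holds. The additional hypotheses give Assumption 5.1. Apply Theorems 4.4 and 5.4. $\square$

The second concerns nonconvex problems. The initial matrices remain arbitrary.

**Theorem 5.6.** *Let $x^*$ be a Pareto critical point with a unique multiplier. Suppose that every $A_j$ is positive definite on $T$ and that the Hessians are Hölder continuous near $x^*$. Then, for every sufficiently small $\delta>0$:*

- *(i) if $\{x^k\}\subset U_\delta$, then $\{x^k\}$ converges to a local Pareto optimal point $\bar x\in U_\delta$, and (23) holds with $\bar x$ in place of $x^*$;*
- *(ii) if $x^0$ is close enough to $x^*$ and $\mathcal L$ is connected, then $\{x^k\}\subset U_\delta$.*

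**Proof.** Take $\delta$ with $2\delta\le\min\{1,\eta,\eta/\kappa\}$ and with the Hessians Hölder continuous on $U_{2\delta}$. By Lemma 2.1, if $x,x'\in U_{2\delta}$ and $F(x')\le F(x)$, then $v=x'-x$ satisfies

$$v^T\nabla^2F_j(\xi)v\ge a\|v\|^2\qquad\text{for all }j\text{ and all }\xi\in U_{2\delta}.\tag{24}$$

Suppose that $\bar x\in U_\delta$ is critical with multiplier $\lambda$, and that $x'\in U_{2\delta}$ satisfies $F(x')\le F(\bar x)$. Then (24) gives

$$0\ge F_\lambda(x')-F_\lambda(\bar x)\ge\tfrac a2\|x'-\bar x\|^2,\qquad\text{so that }x'=\bar x.\tag{25}$$

Let $\{x^k\}\subset U_\delta$. By (24), Condition 3.1 holds with $\mathcal I=\{1,\dots,m\}$. Proposition 4.1 provides a critical limit point $\bar x$. By (25), $\bar x$ is local Pareto optimal and is the only limit point.

Multipliers at critical points tending to $x^*$ can accumulate only at $\bar\lambda$. Hence, for small $\delta$, every objective in $J$ is active at $\bar x$. A vector $v$ in the critical subspace at $\bar x$ therefore satisfies $\nabla F_j(\bar x)^Tv=0$ for $j\in J$. By Lemma 2.1, $v^T\nabla^2F_j(\bar x)v\ge a\|v\|^2$ for all $j$. So Assumption 5.1 holds at $\bar x$, and (i) follows from Theorem 5.4.

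For (ii), apply (25) with $\bar x=x^*$. It shows that $\max_j[F_j(x)-F_j(x^*)]$ has a positive minimum on the boundary of $U_\delta$. If $x^0$ is close enough to $x^*$, then $\mathcal L$ misses this boundary. Being connected, it lies in $U_\delta$. $\square$

## 6 Examples and Sharpness

We first apply the results to a family that includes the problems FF1 and MOP2 [12], both in the test set of [17].

**Example 6.1.** Let $n\ge2$ and $\|\hat x\|^2>1/2$. Set $\hat x_1:=\hat x$, $\hat x_2:=-\hat x$, and

$$F_j(x):=1-E_j(x),\qquad E_j(x):=\exp(-\|x-\hat x_j\|^2),\qquad j=1,2.$$

Then

$$\nabla^2F_j(x)=E_j(x)\big[2I-4(x-\hat x_j)(x-\hat x_j)^T\big].$$

At every point, at least one Hessian has a negative eigenvalue. The superlinear theorems of [17, 18] therefore apply nowhere.

The Pareto set is the segment $[-\hat x,\hat x]$. At each of its relative interior points, the multiplier is unique, $T=\hat x^\perp$, and $v^TA_jv=2E_j(x^*)\|v\|^2$ on $T$. The level sets are intersections of balls. By Theorem 5.6, every infinite run started close enough to such a point converges Q-superlinearly.

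At $x^*=0$, the multiplier is $\lambda=(1/2,1/2)$, and $\hat x^T\nabla^2F_\lambda(0)\hat x<0$. By continuity, the Pareto points near the origin do not locally minimize any weighted sum.

The next result shows that negative curvature on $T$ is a real obstruction for Algorithm 1.

**Proposition 6.1.** *Suppose that $\{x^k\}$ converges to a Pareto critical point $x^*$ and that (19) holds. Assume that each $A_j$ is positive definite or negative definite on $T$, and that $\mu(\lambda)<1$ for all $\lambda\in\Lambda$. If $\alpha_k=1$ for all large $k$, then the convergence is not Q-superlinear.*

**Proof.** Suppose that it is. Then $d^k=-(x^k-x^*)+o(e_k)$, and Lemma 5.1 applies.

For $j\notin\mathcal P$ and large $k$, (17) and Lemma 2.1(ii) give $s_k^Ty_j^k\le-a\|s_k\|^2$. The matrices $W$ in (12) are therefore uniformly bounded, and $\|B_j^k\|$ grows at most geometrically. Since $e_k$ decays faster than every geometric sequence, $w^k=-\bar B^kd^k\to0$. Along a subsequence, $\lambda^k\to\lambda\in\Lambda$.

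Multiply the first inequality in (8) by $\lambda_j$ and sum over $j$. Using (7), discarding the nonpositive terms with $j\notin\mathcal P$, and applying Lemma 5.1, we get

$$\nabla F_\lambda(x^k)^Td^k\le-\frac12\sum_j(\lambda_j^k+\lambda_j)(d^k)^TB_j^kd^k\le-\sum_{j\in\mathcal P}\lambda_j(d^k)^TA_jd^k+o(\|d^k\|^2).$$

Because $\nabla F_\lambda(x^*)=0$, the left side equals $-\sum_j\lambda_j(d^k)^TA_jd^k+o(\|d^k\|^2)$. Hence

$$a\big(1-\mu(\lambda)\big)\|d^k\|^2\le-\sum_{j\notin\mathcal P}\lambda_j(d^k)^TA_jd^k\le o(\|d^k\|^2),$$

a contradiction. $\square$

Suppose that (19) holds at a critical limit with a unique multiplier, that all objectives are active, and that all Hessians are definite on $T$. Theorems 5.3 and 5.4 and Proposition 6.1 then give a characterization: the run is Q-superlinear with eventually unit step sizes if and only if all these Hessians are positive definite on $T$.

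To see that the obstruction occurs, and to test the rate (23), write $x=(u,z)\in\mathbb R^2$ and consider

$$F_1(x):=z+\tfrac12u^2,\qquad F_2(x):=-z-\tfrac\varepsilon2u^2,\qquad0\le\varepsilon<1.\tag{26}$$

The critical points are the points $(0,z)$, and all of them are Pareto optimal. Their multiplier is $\lambda=(1/2,1/2)$, and $T$ is the $u$-axis. The matrix $\nabla^2F_\lambda$ is positive definite on $T$, so the usual second-order sufficient condition holds. Assumption 5.1 holds for convergent runs when $\varepsilon=0$.

**Proposition 6.2.** *Consider problem (26), and write $x^k=(u_k,z_k)$.*

*(i) Let $\varepsilon_0:=c_2/20$, $0\le\varepsilon\le\varepsilon_0$, $B_1^0=I$, and $B_2^0=\operatorname{diag}(\varepsilon_0,1)$. If $|u_0|>0$ is small enough, then Algorithm 1 takes only unit steps and converges to a Pareto optimal point. Moreover, for $k\ge1$ and some $c>0$,*

$$|u_k|\ge(\varepsilon/4)^k|u_0|\ \text{ if }\varepsilon>0,\qquad|u_k|\ge(c/k)^k|u_0|\ \text{ if }\varepsilon=0 .$$

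*(ii) Let $\varepsilon>1/2$. Every sequence with $\mathcal D(x^k,x^{k+1}-x^k)<0$ and $F(x^{k+1})\le F(x^k)$ satisfies $|u_{k+1}|\ge(2\varepsilon-1)|u_k|$, whatever method generates it.*

**Proof.** A common descent direction $(\xi,\zeta)$ at $(u,z)$ satisfies $u\xi+\zeta<0$ and $-\varepsilon u\xi-\zeta<0$. Thus

$$u\xi<0,\qquad\varepsilon|u\xi|<\zeta<|u\xi|.\tag{27}$$

For (ii), let $(\xi,\zeta)$ be the step. The decrease of $F_1$ gives $u\xi+\zeta+\xi^2/2\le0$. By (27), $|\xi|<2(1-\varepsilon)|u|$, which proves the claim.

We turn to (i). Put $\delta:=|u_0|$ and $K:=5/(1-c_2)$. Assume that

$$5\delta^2\le\varepsilon\ \text{ if }\varepsilon>0,\qquad 5\delta^2\le(1/\varepsilon_0+K)^{-1}\ \text{ if }\varepsilon=0.$$

In both cases, $\delta^2\le\varepsilon_0/5\le1/100$.

Let $p:=(1,0)^T$. Each positive definite matrix $B_j^k$ can be written uniquely as

$$B_j^k=\beta_jpp^T+\sigma_j\binom{-t_j}{1}\binom{-t_j}{1}^T,\qquad\beta_j,\sigma_j>0.$$

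Here $\sigma_j$ is the $(2,2)$ entry of $B_j^k$, and $H_j^kp=(1,t_j)^T/\beta_j$. We prove by induction that

$$0<|u_k|\le2^{-k}\delta,\qquad\beta_1=1,\qquad\beta_2\le\varepsilon_0,\qquad\sigma_j\le1,\qquad|t_j|\le\delta,\tag{28}$$

and that $1/\beta_2\le1/\varepsilon_0+Kk$ when $\varepsilon=0$. These statements hold for $k=0$. Assume them at iteration $k$. Our choice of $\delta$ then gives $\delta|u_k|\le(\beta_2+\varepsilon)/5$.

*The direction.* Write $u=u_k$, $\lambda=\lambda^k$, $d^k=(\xi,\zeta)$, and $t:=\zeta/\xi$. By (27), $|t|<|u|$. By (8) for $j=1$, we have $|\xi|<2|u|$. The two components of $w^k=-\bar B^kd^k$ read

$$(\lambda_1-\varepsilon\lambda_2)u=-\xi(\lambda_1+\lambda_2\beta_2+\chi),\qquad\lambda_1-\lambda_2=-\xi\sum_j\lambda_j\sigma_j(t-t_j),$$

where $\chi:=\sum_j\lambda_j\sigma_jt_j(t_j-t)$ lies in $[-\delta|u|,2\delta^2]$. The second equation gives $|\lambda_1-\lambda_2|\le4\delta^2$, so $\lambda_j\in[2/5,3/5]$. The first gives

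$$\frac{u+\xi}u=\frac{\lambda_2(\beta_2+\varepsilon)+\chi}{\lambda_1+\lambda_2\beta_2+\chi}\in\Big[\frac{\beta_2+\varepsilon}4,\frac12\Big].\tag{29}$$

Indeed, the numerator lies in $[(\beta_2+\varepsilon)/5,\,0.08]$ and the denominator lies in $[0.39,\,0.65]$. Also, $|\theta_k|\ge\lambda_1\xi^2/2\ge\xi^2/5$.

*The step size.* Both objectives are quadratic, and $\nabla^2F_j\preceq B_j^k$. Hence $F_j(x^k+d^k)-F_j(x^k)\le\theta_k\le c_1\mathcal D(x^k,d^k)$. Moreover,

$$\mathcal D(x^k+d^k,d^k)\ge\nabla F_\lambda(x^k+d^k)^Td^k=-\xi^2\Big[\lambda_2(\beta_2+\varepsilon)+\sum_j\lambda_j\sigma_j(t-t_j)^2\Big]\ge-2\varepsilon_0\xi^2.$$

The last expression is at least $c_2\theta_k\ge c_2\mathcal D(x^k,d^k)$. Thus $\alpha_k=1$.

*The updates.* We have $y_1^k=\xi p$ and $y_2^k=-\varepsilon\xi p$. By (10) and (12), neither $\sigma_j$ increases. The secant equation $H_1^{k+1}y_1^k=s_k$ gives the new values $\beta_1=1$ and $t_1=t$. For $j=2$, put $r:=r_2^k$ and $\gamma:=\varepsilon\xi^2/r\ge0$. Formula (6) gives

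$$H_2^{k+1}p=\frac{1+\gamma}{\beta_2}\left[\binom1{t_2}+\gamma\binom1t\right]+\frac{\xi^2}r\binom1t .$$

Hence $\beta_2$ does not increase, and the new $t_2$ is a convex combination of $t_2$ and $t$. When $\varepsilon=0$, the increase of $1/\beta_2$ is $\xi^2/r$, which is at most $K$ by (9). Together with (29), this completes the induction.

Since $|z_{k+1}-z_k|\le2u_k^2$, the iterates converge to a point $(0,z^*)$. The lower bounds follow from (29), with $c=1/(4/\varepsilon_0+4K)$. $\square$

For $\varepsilon=0$, Proposition 6.2(i) and (23) show that $\ln(1/e_k)$ lies between $\frac12k\ln k-O(k)$ and $k\ln k+O(k)$. The order in Theorem 5.4 is therefore exact under Assumption 5.1. For small $\varepsilon>0$, the same proposition shows that positivity on $T$ cannot be replaced by any negative lower bound. By item (ii), the usual second-order sufficient condition alone cannot guarantee superlinear convergence for any method that decreases all objectives along common descent directions.

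## 7 Conclusions

We showed that the superlinear convergence of the BFGS method of [17] is governed by curvature on the critical subspace. Under Assumption 5.1, the unmodified algorithm is Q-superlinear in the presence of linear objectives and at Pareto points that do not locally minimize any weighted sum. The sign condition on the curvature cannot be dropped, and the order of the rate cannot be improved.

Some cases are not settled here. For locally convex objectives whose Hessians on $T$ are singular but nonzero, we obtained only the R-linear rate of Theorem 4.4. Our curvature assumptions are imposed on inactive objectives too, and we do not know how far they can be relaxed for those objectives. Finally, our results for nonconvex problems are local.
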